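# Convergent Evaluation Rules for Modified Policy Iteration with Non-Stationary Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-stationary Modified Policy Iteration of Lesner and Scherrer replays its last $\ell$ greedy policies, newest first, for exactly $\ell m+1$ steps. We ask which other orders and lengths could be used, and answer this for all finite and all periodic sequences of stored policies. The rules that converge on every Markov Decision Process form an explicit family, governed by a period $\ell$ and a stride $t$ coprime to $\ell$. Every other rule fails even without approximation errors: when the discount factor is large enough, it cycles on some finite problem and never selects an optimal action in any state. In particular, a newest-first rollout longer than $\ell$ converges only if its length is $1$ modulo $\ell$, and only $\varphi(\ell)$ of the $\ell!$ orders give a convergent Policy Iteration. For the convergent rules we compute the exact worst-case loss under bounded errors. It is the Lesner–Scherrer bound multiplied by $\sum_{j<t}\gamma^{\lfloor j\ell/t\rfloor}$.

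## 1 Introduction

Consider a Markov Decision Process (MDP) with finitely many states and actions, transition kernel $P$, reward $r$ and discount factor $\gamma\in(0,1)$. A stationary policy $\pi$ defines the operator $T_\pi v=r_\pi+\gamma P_\pi v$. The optimal value $v_*$ is the fixed point of $Tv=\max_\pi T_\pi v$. A policy is *greedy* for $v$ if $T_\pi v=Tv$, and $\mathcal G(v)$ denotes any such policy. The non-stationary policy $\mu_1\mu_2\cdots$ follows $\mu_n$ at step $n$, and its value is $\lim_n T_{\mu_1}\cdots T_{\mu_n}0$.

Modified Policy Iteration (MPI) alternates a greedy step with a partial evaluation of the new policy (Puterman and Shin, 1978). Building on Scherrer and Lesner (2012), Lesner and Scherrer (2013) let the evaluation involve the last $\ell$ policies:
$$
\pi_k=\mathcal G(v_k),\qquad v_k=(T_{\pi_{k-1}}T_{\pi_{k-2}}\cdots T_{\pi_{k-\ell}})^m\,T_{\pi_{k-1}}v_{k-1}+\epsilon_k .
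$$
Here $0\le m\le\infty$, the term $\epsilon_k$ is an approximation error, and our policy indices are one less than theirs. The output $\bar\pi_k$ is the policy that loops over $\pi_{k-1},\dots,\pi_{k-\ell}$. In asymptotic form, their result is the following.

**Theorem 1** (Lesner and Scherrer, 2013, Theorems 2 and 3). *If $\|\epsilon_k\|_\infty\le\epsilon$ for all $k$, then*
$$
\limsup_{k\to\infty}\|v_*-v_{\bar\pi_k}\|_\infty\le\frac{2\gamma\epsilon}{(1-\gamma)(1-\gamma^\ell)} .
$$
*For every $m$ and $\ell$, equality holds on some MDP with countably many states.*

This evaluation step has a very particular shape. It runs through the policies from newest to oldest, and after $m$ complete loops it takes one further step. One could equally think of stopping after the complete loops, of replaying the policies chronologically, or of using slightly older policies so that the greedy step can run in parallel. We determine which such rules work, and how well.

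## 2 Main Results

A *word* is a sequence $w=(b_1,b_2,\dots)$ of positive integers, either finite of length $N$, or infinite and periodic with least period $N$. The letter $b$ stands for the $b$-th most recent policy. The algorithm MPI($w$) starts from an arbitrary $v_0$ and arbitrary stored policies $\pi_{-1},\pi_{-2},\dots$. It sets $\pi_k=\mathcal G(v_k)$ for $k\ge0$, and for $k\ge1$
$$
v_k=\begin{cases}
T_{\pi_{k-b_1}}T_{\pi_{k-b_2}}\cdots T_{\pi_{k-b_N}}v_{k-1}+\epsilon_k&\text{if $w$ is finite,}\\[2pt]
(\text{value of }\pi_{k-b_1}\pi_{k-b_2}\cdots)+\epsilon_k&\text{if $w$ is periodic.}
\end{cases}
$$
The algorithm is *exact* if every $\epsilon_k$ is zero. We call $w$ *convergent* if exact MPI($w$) satisfies $v_k\to v_*$ for every finite MDP, discount factor, initialization and way of breaking ties.

**Definition 1** (stride words). Let $1\le t\le\ell$ be coprime. Write $\langle n\rangle$ for the representative of $n$ modulo $\ell$ in $\{1,\dots,\ell\}$, and put
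$$
\omega_{\ell,t}=(\langle t\rangle,\langle 2t\rangle,\langle 3t\rangle,\dots).
$$
The *stride words* with parameters $(\ell,t)$ are:

1. the prefixes of $\omega_{\ell,t}$ that end with the letter $1$, that is, those of length $N$ with $Nt\equiv1\pmod\ell$;
2. the same prefixes, with the final $1$ replaced by $\ell+1$;
3. the periodic words $h\,\omega_{\ell,t}$, in which every letter is multiplied by an integer $h\ge1$.

The algorithms of Theorem 1 are those of types 1 and 3 with $t=h=1$. Our first result, proved in Section 4, is the classification.

**Theorem 2.** *A word is convergent if and only if it is a stride word. If $w$ is not a stride word, then for every $\gamma\in(2^{-1/N},1)$ there are a finite MDP and an initialization for which exact MPI($w$) is periodic, every greedy step has a unique solution, and no $\pi_k$ takes an optimal action in any state.*

This settles the three variants mentioned above.

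**Corollary 1.**

*(a) The first $N$ letters of $(1,\dots,\ell,1,\dots,\ell,\dots)$ form a convergent word if and only if $N\le\ell$ or $N\equiv1\pmod\ell$. Thus, for finite $m\ge2$ and $\ell\ge2$, the rule of Theorem 1 is no longer convergent if its extra operator $T_{\pi_{k-1}}$ is removed.*

*(b) Among the $\ell!$ periodic words that loop over the last $\ell$ policies, exactly $\varphi(\ell)$ are convergent, where $\varphi$ is Euler's function. For $\ell\ge2$, the chronological order is not one of them.*

*(c) For $b\ge2$, the constant word $(b,\dots,b)$ is convergent when its length is $1$ or infinite, and for no other length.*

*Proof.* (a) For $2\le N\le\ell$, the word $(1,\dots,N)$ is of type 2 with parameters $(N-1,1)$. For $N\equiv1\pmod\ell$ the word is of type 1. Conversely, suppose that $N>\ell$ and that it is a stride word with parameters $(\ell',t)$. Its first $\ell$ letters force $\ell'\ge\ell$. Its last letter is at most $\ell$, so it is not $\ell'+1$. It is therefore $1$, and $N\equiv1\pmod\ell$.

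(b) Such a word has least period $\ell$ and contains the letter $1$. It is therefore a stride word exactly when it is some $\omega_{\ell,t}$. The period of $\omega_{\ell,t}$ ends with $\ell$, whereas the chronological one ends with $1$.

(c) The lengths $1$ and $\infty$ give words of types 2 and 3. A finite stride word of length at least $2$ starts with $t\le\ell$ and ends with $1$ or $\ell+1$, so it is not constant equal to $b$. ∎

Our second result, proved in Section 5, gives the exact effect of errors. A word $h\,\omega_{\ell,t}$ merely interleaves $h$ independent runs of MPI($\omega_{\ell,t}$), so we take $h=1$. The output is the $\ell$-periodic policy
$$
\bar\pi_k=\pi_{k-\langle t\rangle}\,\pi_{k-\langle 2t\rangle}\,\pi_{k-\langle 3t\rangle}\cdots,
$$
which for $t=1$ is that of Theorem 1.

**Theorem 3.** *Let $w$ be a stride word with parameters $(\ell,t)$, and $h=1$ if it is periodic. Let $\gamma\in(0,1)$ and $\epsilon\ge0$, and put*
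$$
\Lambda=\frac{2\gamma\epsilon}{(1-\gamma)(1-\gamma^\ell)}\sum_{j=0}^{t-1}\gamma^{\lfloor j\ell/t\rfloor}.
$$
*In the single case where $w$ is the one-letter word $(\ell+1)$, add $2\gamma^2\epsilon/(1-\gamma)^2$ to $\Lambda$.*

*(i) Every run of MPI($w$) with $\|\epsilon_k\|_\infty\le\epsilon$ satisfies $\limsup_k\|v_*-v_{\bar\pi_k}\|_\infty\le\Lambda$.*

*(ii) For every $\zeta>0$, there is such a run on a finite MDP with $\|v_*-v_{\bar\pi_k}\|_\infty\ge\Lambda-\zeta$ for all $k\ge1$.*

As $\gamma\to1$, stride $t$ costs a factor $t$. The newest-first order is thus the unique best convergent order of the last $\ell$ policies. For $t=1$, part (ii) also shows that the tightness of Theorem 1 does not rely on an infinite state space.

## 3 Discussion

Words of type 1 have a simple interpretation. Keep $\ell$ policies in a circular buffer and apply their Bellman operators in turn. At every $N$-th application, first overwrite the current slot with a greedy policy. Every slot gets refreshed because $N$ and $\ell$ are coprime. A slot is refreshed $t$ iterations after the preceding one, which explains the factor $t$. In words of type 2, a new policy waits one turn of the buffer before its first use. Theorem 2 says that no other finite rule is convergent.

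The closest earlier results are Theorem 1, its limiting cases $m=0$ and $m=\infty$ (Scherrer and Lesner, 2012), and its stationary case $\ell=1$ (Scherrer et al., 2012). To our knowledge, the strides $t>1$ and the necessity of the stride condition have not appeared before.

Cycling of optimistic forms of Policy Iteration is known from Williams and Baird (1993); see also Bertsekas and Yu (2012), who propose a remedy. Those examples update states asynchronously, and convergence is restored by a monotone initialization $T_{\pi_0}v_0\ge v_0$. Here all states are updated together, and that condition does not help. Subtracting a large constant from $v_0$ gives $T_\pi v_0\ge v_0$ for every $\pi$ and changes no greedy policy. Moreover, since the optimal actions are never selected, no recombination of the computed policies recovers an optimal one.

Our proofs bound the differences between iterates by a recursively defined distance, and then build an instance out of functions that are Lipschitz for it. This strategy is borrowed from the analysis of Krasnosel'skiĭ–Mann iterations by Bravo and Cominetti (2018), who follow Baillon and Bruck. The extension formula in Lemma 3 is that of McShane (1934).

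The MDPs we construct are stochastic and may be large, and their initial stored policies are part of the construction. We have not optimized the constant $2^{-1/N}$, and we do not treat infinite words that are not periodic.

## 4 Proof of Theorem 2

We first bound the difference between two iterates by earlier differences (Lemma 2). We then show that any distance satisfying these bounds comes from an MDP (Lemma 3). Finally, we show that for a word that is not a stride word, the bounds allow differences to persist (Lemma 4).

### 4.1 Comparing two iterates

A *system* is a set $V$ of nodes with a bijection $\sigma:V\to V$, a map $g:V\to V$ and tolerances $\eta_p\ge0$. A *solution* in a given MDP consists of functions $(u_p)_{p\in V}$ and policies $(\mu_s)_{s\in g(V)}$ such that
$$
\mu_s\text{ is greedy for }u_s,\qquad \|u_p-T_{\mu_{g(p)}}u_{\sigma(p)}\|_\infty\le\eta_p. \tag{1}
$$

A *distance* is a map $\delta:V\times V\to\mathbb R$ that vanishes on the diagonal and satisfies the triangle inequality. It may be asymmetric and take negative values. Two examples are:

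- the gap $\delta_u(p,q)=\max_x\,(u_q(x)-u_p(x))$;
- the tolerance $\bar\eta(p,q)$, equal to $\eta_p+\eta_q$ for $p\ne q$ and to $0$ for $p=q$.

Define the linear, order-preserving operator
$$
\Phi\delta(p,q)=\begin{cases}
\delta(\sigma p,\sigma q)&\text{if }g(p)=g(q),\\
\delta(\sigma p,g(p))+\delta(g(p),\sigma q)&\text{otherwise.}
\end{cases}
$$
Its powers are described by walks. Let $W_0(p,q)=(p,q)$. To obtain $W_{n+1}$ from $W_n$, replace each arc $(y,y')$ by $(\sigma y,\sigma y')$ if $g(y)=g(y')$, and by $(\sigma y,g(y),\sigma y')$ otherwise. Then merge equal consecutive nodes. By induction, $\Phi^n\delta(p,q)$ is the sum of $\delta$ over the arcs of $W_n(p,q)$.

**Lemma 1.** *If $\delta$ is a distance, so is $\Phi\delta$, and $\Phi\delta(p,q)\ge\delta(\sigma p,\sigma q)$.*

*Proof.* The last claim is the triangle inequality for $\delta$, and $\Phi\delta(p,p)=0$. The sum $\Phi\delta(p,s)+\Phi\delta(s,q)$ is the $\delta$-length of a walk from $\sigma p$ to $\sigma q$. If $g(p)\ne g(q)$, this walk visits $g(p)$: in its first part when $g(s)\neq g(p)$, and in its second part otherwise. In all cases its length is at least $\Phi\delta(p,q)$. ∎

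**Lemma 2** (gap bound). *If (1) holds at $p$, at $q$ and at $s=g(p)$, then*
$$
\delta_u(p,q)\le\bar\eta(p,q)+\gamma\,\Phi\delta_u(p,q).
$$

*Proof.* Let $p\neq q$. For any policy $\mu$ we have $T_\mu u_{y'}\le T_\mu u_y+\gamma\delta_u(y,y')$. Together with the tolerances, this settles the case $g(p)=g(q)$. Otherwise, since $\mu_s$ is greedy for $u_s$,
$$
\begin{aligned}
T_{\mu_{g(q)}}u_{\sigma q}&\le T_{\mu_{g(q)}}u_s+\gamma\delta_u(s,\sigma q)\\
&\le T_{\mu_s}u_s+\gamma\delta_u(s,\sigma q)\\
&\le T_{\mu_s}u_{\sigma p}+\gamma\delta_u(\sigma p,s)+\gamma\delta_u(s,\sigma q).
\end{aligned}
$$
Adding the tolerances at $p$ and $q$ gives the claim. ∎

### 4.2 From a distance to an MDP

**Lemma 3** (realization). *Let $V$ be finite, and let $\delta$ be a distance with $\delta\le\bar\eta+\gamma\Phi\delta$. There is a finite MDP with action set $A=g(V)$, and a solution of (1) in it, such that $\delta_u=\delta$ and $\mu_s$ takes action $s$ in every state.*

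*Suppose in addition that, for all $p\ne q$, the inequality is strict and $\delta(p,q)+\delta(q,p)>0$. Then the MDP can be chosen so that $\mu_s$ is the only greedy policy for $u_s$.*

*Proof.* **States.** Fix $p_0\in V$ and consider the polytope
$$
\mathcal F=\{f\in\mathbb R^V:\ f(p_0)=0,\ \ f(q)-f(p)\le\delta(p,q)\text{ for all }p,q\}.
$$
Its vertices will be the states, and we set $u_p(f)=f(p)$. The polytope contains $\delta(p,\cdot)-\delta(p,p_0)$ for every $p$. Hence the maximum of $f(q)-f(p)$ over the vertices is $\delta(p,q)$, that is, $\delta_u=\delta$.

**An auxiliary graph.** For $\kappa\ge0$, consider the directed graph on $A\times V$ with two kinds of edges:

- *moves* $(a,y)\to(a,y')$, of weight $\gamma\delta(y,y')$;
- *switches* $(s,s)\to(a,s)$ for distinct $s,a\in A$, of weight $-\kappa$.

A simple path or cycle has at most $|A|$ switches, and it can leave the layer $\{a\}\times V$ only at $(a,a)$. The moves of any cycle have nonnegative total weight. If the cycle uses a switch $(s,s)\to(a,s)$, it also visits $(a,a)$, so its moves weigh at least $\gamma(\delta(s,a)+\delta(a,s))$.

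Put $z_p=(g(p),\sigma p)$. If $g(p)\ne g(q)$, a path from $z_p$ to $z_q$ visits $(g(p),g(p))$. In all cases, therefore, the moves of such a path weigh at least $\gamma\Phi\delta(p,q)$.

Take $\kappa=0$ in general, and $\kappa>0$ small under the additional hypotheses. Then there is no negative cycle, and the shortest-path weights $\lambda$ satisfy
$$
\delta(p,q)\le\eta_p+\eta_q+\lambda(z_p,z_q)\qquad\text{for all }p,q. \tag{2}
$$

**Rewards and transitions.** For a state $f$ and $z\in A\times V$, let
$$
Q_f(z)=\min_{p\in V}\big[f(p)+\eta_p+\lambda(z_p,z)\big].
$$
Along any edge, $Q_f$ increases by at most the weight of that edge. Applied to the moves, this shows that $\big(Q_f(a,\cdot)-Q_f(a,p_0)\big)/\gamma$ lies in $\mathcal F$. Write this function as a convex combination $\sum_{f'}P(f'|f,a)\,f'$ of vertices, and set $r(f,a)=Q_f(a,p_0)$. This defines an MDP in which
$$
(T_{\mu_a}u_y)(f)=Q_f(a,y)\qquad\text{for all }f,a,y.
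$$

**Verification.** The switches give $Q_f(a,s)\le Q_f(s,s)-\kappa$ for $a\ne s$. So $\mu_s$ is greedy for $u_s$, and uniquely so if $\kappa>0$. Taking $p=q$ in the minimum gives $Q_f(z_q)\le f(q)+\eta_q$. By (2) and $f\in\mathcal F$, every term of that minimum is at least $f(q)-\eta_q$. This proves (1). ∎

### 4.3 The system of a word

Given $w$, take the nodes $(k,i)$ with $k\in\mathbb Z$ and $0\le i<N$, and one more node $*$. Set $\sigma(*)=g(*)=*$ and
$$
g(k,i)=(k-b_{i+1},0),\qquad \sigma(k,i)=(k,i+1)\quad(i<N-1).
$$
Set $\sigma(k,N-1)=(k-1,0)$ if $w$ is finite, and $\sigma(k,N-1)=(k,0)$ if it is periodic. With zero tolerances, any solution gives an exact run of MPI($w$) through $v_k=u_{(k,0)}$ and $\pi_k=\mu_{(k,0)}$. It also satisfies $u_*=Tu_*$, so $u_*=v_*$.

When $w$ is finite, we identify $(k,i)$ with the integer $p=kN-i$, so that $\sigma p=p-1$. The *delay* $d_p=p-1-g(p)$ is nonnegative and $N$-periodic in $p$. Its values are the numbers $b_nN-n$ for $1\le n\le N$.

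We will use the following description of finite stride words. Let $Nt\equiv1\pmod\ell$ and $c\in\{0,1\}$. Then $w$ is the stride word of type $c+1$ with parameters $(\ell,t)$ if and only if
$$
\text{every }d_p\text{ is a multiple of }\ell\text{ in }[c\ell,\,(c+N)\ell). \tag{3}
$$
Indeed, (3) determines each $b_n$ uniquely. The number $\langle nt\rangle N-n$ is a multiple of $\ell$ in $[0,N\ell)$ and vanishes only for $n=N$. So (3) gives $b_n=\langle nt\rangle$, except that $b_N=\ell+1$ when $c=1$.

Say that a pair $(p,q)$ *splits* if $g(p)\notin\{g(q),\sigma p,\sigma q\}$.

**Lemma 4** (splitting). *Suppose that $w$ is not a stride word. If $p\ne q$ and $p\ne*$, then one of the pairs $(\sigma^jp,\sigma^jq)$, $0\le j<N$, splits.*

*Proof.* Assume that none of these pairs splits.

**Finite words.** If all delays vanish then $w=(1)$, which is a stride word. So $D=\max_y d_y>0$. A pair $(y,*)$ with $d_y>0$ splits, hence $q\ne*$. Put $\ell=p-q\ne0$. By periodicity, the assumption says that
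$$
d_y\in\{d_{y-\ell}+\ell,\ 0,\ \ell\}\qquad\text{for all }y\in\mathbb Z. \tag{4}
$$
Taking $d_y=D$ excludes $\ell<0$. By induction on its value, every delay is then a multiple of $\ell$.

Since $d_y\equiv y-1\pmod N$, the delays take $N$ distinct values, one of which is congruent to $1$ modulo $N$. Thus $\ell$ is coprime to $N$, and the set $J=\{d_y/\ell:y\in\mathbb Z\}$ has $N$ elements. By (4), if $j\in J$ and $j\ge2$ then $j-1\in J$. So $J$ is $\{0,\dots,N-1\}$ or $\{1,\dots,N\}$. This gives (3), a contradiction.

**Periodic words.** Read second coordinates and letter indices modulo $N$. Since the letters are positive, $g(y)\ne\sigma y$ for every $y\ne*$. Hence $(p,*)$ splits, and $q\neq *$. Write $p=(k,i+s)$ and $q=(k-h,i)$. The assumption says that, for every $n\in\mathbb Z/N\mathbb Z$,
$$
b_{n+s}=b_n+h,\qquad\text{or else}\qquad n=0\text{ and }b_s=h.
$$
If $h=0$, the second alternative is impossible. Then $s\not\equiv0$ is a period of $w$, which contradicts the minimality of $N$.

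If $h\ne0$, the first alternative cannot hold all along an orbit of $n\mapsto n+s$. Every orbit therefore contains $0$, so $s$ is invertible modulo $N$, and $b_s=h\geq 1$. It follows that $b_{js}=jh$ for $1\le j\le N$. This means $w=h\,\omega_{N,t}$ with $ts\equiv1\pmod N$, again a contradiction. ∎

### 4.4 End of the proof

**Other words fail.** Let $w$ not be a stride word, take zero tolerances, and suppose that $\beta=2\gamma^N-1>0$. Define $\chi(p,q)=1$ if $p\ne q$ and $p\ne*$, and $\chi(p,q)=0$ otherwise. This is a distance.

Lemma 1 gives $\Phi\chi\ge\chi$, so $\Phi^n\chi$ is nondecreasing in $n$. If $p\ne*$ and $(\sigma^jp,\sigma^jq)$ splits with $j<N$, then Lemma 1 also gives
$$
\Phi^N\chi(p,q)\ge\Phi^{j+1}\chi(p,q)\ge\Phi\chi(\sigma^jp,\sigma^jq)=2 .
$$
By Lemma 4, we conclude that
$$
\Phi^N\chi\ge2\chi. \tag{5}
$$

We now make the system finite by reducing $k$ modulo an integer $K>2(N+1)B$, where $B$ is the largest letter. Every pair of reduced nodes has a lift whose $k$-coordinates differ by at most $K/2$. Each application of $\sigma$ or $g$ lowers $k$ by an amount between $0$ and $B$. The reduction is therefore injective on all the nodes involved in computing $W_N$ from that lift. Hence (5) remains true in the finite system.

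Let $\psi$ be the indicator of $*$, and let $\Psi(p,q)=\psi(q)-\psi(p)$. This is a distance with $\Phi\Psi=\Psi$. Consider the distance
$$
\delta=\sum_{i=0}^{N-1}\gamma^i\Phi^i\chi+\beta\Psi .
$$
By (5),
$$
\gamma\Phi\delta-\delta=\gamma^N\Phi^N\chi-\chi-(1-\gamma)\beta\Psi\ \ge\ \beta\big(\chi-(1-\gamma)\Psi\big).
$$
Off the diagonal, the right-hand side takes only the values $\beta$, $\beta\gamma$ and $\beta(1-\gamma)$, which are positive. Also $\delta(p,q)+\delta(q,p)\ge1$ for $p\ne q$. The strict form of Lemma 3 applies.

In the resulting MDP, start from $v_0=u_{(0,0)}$ and $\pi_k=\mu_{(k,0)}$ for $k<0$. Greedy policies are unique, so the exact run is $v_k=u_{(k,0)}$, $\pi_k=\mu_{(k,0)}$, and it is $K$-periodic. The only greedy policy for $u_*=v_*$ is $\mu_*$. Thus $*$ is the only optimal action in every state, and no $\pi_k$ ever takes it. In particular $v_k\not\to v_*$, since a policy that is greedy for a function close enough to $v_*$ is optimal.

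**Stride words converge.** We use Theorem 3(i), whose proof below does not depend on Theorem 2. By interleaving we may assume $h=1$. With $\epsilon=0$, the loss of $\bar\pi_k$ tends to zero. There are finitely many $\ell$-periodic policies, so $v_{\bar\pi_k}=v_*$ for large $k$.

Now $v_{\bar\pi_k}=T_{\pi_{k-t}}v'$ for some $v'\le v_*$, which forces $T_{\pi_{k-t}}v_*=v_*$. From some point on, all the operators in the evaluation step therefore fix $v_*$, and $\|v_k-v_*\|_\infty\le\gamma\|v_{k-1}-v_*\|_\infty$. ∎

## 5 Proof of Theorem 3

We first treat a finite stride word of type $c+1$, and obtain the periodic case as a limit. In the system of Section 4.3, set $\eta_p=\epsilon$ when $p$ is a multiple of $N$. Add nodes $o_{k,i}$, for $k\in\mathbb Z$ and $i\in\mathbb Z/\ell\mathbb Z$, with
$$
\sigma(o_{k,i})=o_{k,i+1},\qquad g(o_{k,i})=\big(k-\langle(i+1)t\rangle\big)N .
$$
All other tolerances are zero. Then (1) describes MPI($w$) with errors at most $\epsilon$. Moreover $u_{o_{k,0}}=v_{\bar\pi_k}$, so the loss of $\bar\pi_k$ is $\delta_u(o_{k,0},*)$.

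By (3), for an integer $p$,
$$
g(p)=\max\{s\in N\mathbb Z:\ s\equiv p-1\ (\mathrm{mod}\ \ell),\ \ s\le p-1-c\ell\}. \tag{6}
$$

### 5.1 The walk of the loss

By translation we may take $k=0$, and we write $o_i=o_{0,i}$. Let $S_n$ be the set of negative multiples of $N$ that are congruent to $-n$ modulo $\ell$. It is an arithmetic progression with difference $N\ell$, and
$$
\max S_n=-\langle nt\rangle N=g(o_{n-1})\ge-N\ell .
$$

**Lemma 5.** *For $n\ge1$, the walk $W_n(o_0,*)$ has the form $(o_n,y_1,\dots,y_M,*)$, where*
$$
0>y_1>\dots>y_M=-\big(t+(n-1)b_1\big)N .
$$
*Every $y_j$ is congruent to $-n$ modulo $\ell$, and every element of $S_n$ that is at least $y_M$ is one of the $y_j$.*

*Proof.* For $n=1$ the walk is $(o_1,-tN,*)$. Assume the claim for $n$. By (6), all integer nodes of the next walk are negative and congruent to $-n-1$. We check on each arc that the order is preserved and that no element of $S_{n+1}$ is skipped.

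*The arc $(o_n,y_1)$.* We have $y_1\ge\max S_n\ge-N\ell$. So the only element of $S_{n+1}$ that can exceed $y_1-1$ is $s=\max S_{n+1}=g(o_n)$. If $g(y_1)=s$, then $s\le y_1-1$, and nothing is inserted or skipped. Otherwise $s$ is inserted, and (6) gives $s>y_1-1-c\ell$. By congruence, $s\ge y_1-1$.

*An arc $(p,q)=(y_j,y_{j+1})$.* No element of $S_n$ lies strictly between $q$ and $p$, so $p-q\le N\ell$. The interval
$$
I=(q-1-c\ell,\ p-1-c\ell\,]
$$
thus contains at most one element of $S_{n+1}$. By congruence, any element of $S_{n+1}$ strictly between $q-1$ and $p-1$ belongs to $I$. If $g(p)=g(q)$, then by (6) there is no element of $S_{n+1}$ in $I$. Otherwise that element is the inserted node $g(p)$, and congruence gives $q-1\le g(p)\le p-1$.

*The arc $(y_M,*)$.* The inserted node is $g(y_M)=y_M-b_1N\in S_{n+1}$. By (3), it lies below $y_M-1$ by an amount between $0$ and $N\ell$. No element of $S_{n+1}$ is strictly between the two. ∎

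The multiples of $N$ on this walk number $\lceil(t+(n-1)b_1)/\ell\rceil$. Each belongs to two arcs, and all other nodes have zero tolerance. Hence $\bar\eta(o_0,*)=0$ and
$$
\Phi^n\bar\eta(o_0,*)=2\epsilon\left\lceil\frac{t+(n-1)b_1}{\ell}\right\rceil\qquad(n\ge1). \tag{7}
$$
Unless $w=(\ell+1)$, we have $b_1=t$. The number $\lceil nt/\ell\rceil$ counts the integers $j\ge0$ with $n\ge\lfloor j\ell/t\rfloor+1$. Therefore
$$
\sum_{n\ge0}\gamma^n\Phi^n\bar\eta(o_0,*)=\frac{2\gamma\epsilon}{1-\gamma}\sum_{j\ge0}\gamma^{\lfloor j\ell/t\rfloor}=\Lambda, \tag{8}
$$
where the last equality groups the terms by $j$ modulo $t$. If $w=(\ell+1)$, then $t=1$ and the ceiling in (7) is $\lceil n/\ell\rceil+n-1$. This adds $2\gamma^2\epsilon/(1-\gamma)^2$, so the series again sums to $\Lambda$.

### 5.2 The upper bound

In any run, all the functions $u_p$ are bounded in norm by
$$
C=\max\Big\{\|v_0\|_\infty,\ \frac{\max|r|+\epsilon}{1-\gamma}\Big\}.
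$$
Fix $n$. For $k$ large enough, Lemma 2 applies to every arc of the walks $W_i(o_{k,0},*)$ with $i<n$. Applying it $n$ times gives
$$
\|v_*-v_{\bar\pi_k}\|_\infty\le\sum_{i<n}\gamma^i\Phi^i\bar\eta(o_{k,0},*)+\gamma^n\Phi^n\delta_u(o_{k,0},*).
$$
The sum is at most $\Lambda$ by (8). By Lemma 5, the walk $W_n$ has at most $1+n(\ell+1)N$ arcs, so the last term is at most $2C\gamma^n(1+n(\ell+1)N)$. Letting $k\to\infty$ and then $n\to\infty$ proves (i) for finite words.

Now take a run of MPI($\omega_{\ell,t}$), and any $N$ with $Nt\equiv1\pmod\ell$. This is also a run for the prefix of length $N$, with errors at most $\epsilon+2C\gamma^N$. Since $\Lambda/\epsilon$ does not depend on $N$, letting $N\to\infty$ proves (i) for the periodic word.

### 5.3 The lower bound

We may assume $\epsilon>0$. Let $w$ be finite, and choose $n$ such that the first $n$ terms of (8) sum to more than $\Lambda-\zeta$. As in Section 4.4, reduce $k$ modulo an integer $K$ large enough that the walks $W_i(o_{k,0},*)$, $i<n$, are preserved. On the finite system, the distance
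$$
\delta=\sum_{i<n}\gamma^i\Phi^i\bar\eta
$$
satisfies $\bar\eta+\gamma\Phi\delta=\delta+\gamma^n\Phi^n\bar\eta\ge\delta$. Lemma 3 provides a finite MDP and a periodic run with errors at most $\epsilon$ in which, for every $k$,
$$
\|v_*-v_{\bar\pi_k}\|_\infty=\delta(o_{k,0},*)>\Lambda-\zeta .
$$

For the periodic word, apply this construction to a prefix of type 1 and of large length $N$. By (7), neither $n$ nor $\delta(o_{k,0},*)$ depends on $N$. Since $W_i$ has at most $2^i$ arcs, $\delta$ is bounded by $C_n=2\epsilon\sum_{i<n}(2\gamma)^i$, which is also independent of $N$.

The functions $v_k-\epsilon_k$ and $v_{\bar\pi_k}$ are obtained by applying the same $N$ operators to $v_{k-1}$ and to $u_{o_{k,N}}$ respectively. Consequently
$$
\|v_k-v_{\bar\pi_k}\|_\infty\le\epsilon+\gamma^NC_n .
$$
The same sequence is thus a run of MPI($\omega_{\ell,t}$) with errors at most $\epsilon+\gamma^NC_n$. Multiply all rewards and values by $\epsilon/(\epsilon+\gamma^NC_n)$. The errors are now at most $\epsilon$, and for large $N$ the loss still exceeds $\Lambda-\zeta$. ∎

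## 6 Illustration

There are $120$ ways to loop over the last five policies, and four of them are convergent. The table gives these loops, the lengths at which they can be cut to obtain a word of type 1, and their exact loss relative to the bound of Theorem 1.

| Stride $t$ | Loop | Length modulo 5 | Relative loss |
|---|---|---|---|
| 1 | 1 2 3 4 5 | 1 | $1$ |
| 2 | 2 4 1 3 5 | 3 | $1+\gamma^2$ |
| 3 | 3 1 4 2 5 | 2 | $1+\gamma+\gamma^3$ |
| 4 | 4 3 2 1 5 | 4 | $1+\gamma+\gamma^2+\gamma^3$ |

Each of the other $116$ loops cycles on some MDP for every $\gamma>2^{-1/5}\approx0.871$.

For a finite word, it suffices to list the delays $b_nN-n$ and check (3). The word $(1,2,1,2,1)$, which is the Lesner–Scherrer rule with $m=\ell=2$, has delays $4,8,2,6,0$ and is convergent. Removing its last letter gives delays $3,6,1,4$, which satisfy (3) for no $\ell$. The shortened rule therefore fails for every $\gamma>2^{-1/4}\approx0.841$. At the value $\gamma=0.98$ used in the experiments of Lesner and Scherrer, every word of length or period at most $34$ that is not a stride word fails on some finite MDP.
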